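# Beating Vertex Enumeration for Bilinear Programs with Bounded Blocks and εn Linking Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear programs in which each feasible region is a product of polytopes with boundedly many vertices, cut by arbitrary linking constraints. Suppose that the first region has $n$ blocks, whose product has $V$ vertices, and that the second has $O(n)$ blocks. For some small constant $\varepsilon>0$, a randomized algorithm solves every such program with at most $\varepsilon n$ linking constraints exactly, in time $V^{1-\varepsilon}$ times a polynomial in the input length. The rational data are otherwise unrestricted. The main new tool is a nearly sharp bound on the number of combinations of orders of magnitude that several affine functions can take on 0–1 vectors.

## 1. Introduction

A bilinear program over two polytopes can be solved by listing the vertices of one polytope and solving a linear program over the other for each of them. Konno [17] sought to avoid this enumeration by exploiting the bilinear structure. He also drew attention to the case in which the constraints have a good structure that the algorithm ought to preserve. Later work produced finite methods and stronger cuts; see, for example, [1], [12] and [23]. To our knowledge, no published method improves on enumeration by an exponential factor in the worst case, even when both polytopes are $n$-dimensional cubes.

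We obtain such an improvement for block-angular constraints. The blocks must have bounded size, the two regions must have comparable numbers of blocks, and the number of linking constraints must be at most a small constant fraction of the number of blocks. For example, there is an absolute constant $\varepsilon>0$ such that

$$\max\{c_1^tx_1+c_2^tx_2+x_1^tCx_2 \mid A_ix_i\le b_i,\ x_i\in[0,1]^n,\ i=1,2\}$$

can be solved exactly in time $2^{(1-\varepsilon)n}$, up to a polynomial factor, whenever $A_1$ and $A_2$ have at most $\varepsilon n$ rows in all. The matrices may be dense, degenerate and of any magnitude. The algorithm is randomized and uses exponential memory. Its constants are too small for practical use.

The closest earlier results come from exact exponential algorithms. Williams [24] maximized a quadratic function of $n$ binary variables with small integer weights in time $2^{\omega n/3}$, up to a polynomial factor, where $\omega\ge2$ is the exponent of matrix multiplication. For large weights, his reduction can be combined with the subcubic min-plus product of Alman and Vassilevska Williams [3]. Applied to the $2n$ variables of a bilinear program, both methods are slower than enumerating one side. The polynomial method of [2] and [4] finds farthest pairs in logarithmic dimension when the coordinates are small integers, and [15] treats threshold circuits of depth two with linearly many wires. These results do not cover the value function of a linear program with linearly many rows.

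The linking constraints are the main difficulty. With $k$ of them, the feasibility of a basis is a system of up to $2k$ inequalities. The usual reduction of such a system to equations costs a factor $n^{O(k)}$ (see [25]), which destroys the saving well before $k$ is linear in $n$. We show that only $2^{O(k\log(2n/k))}$ combinations of orders of magnitude can occur among the slacks, whatever the coefficients are. It then suffices to test each combination approximately.

Section 2 states the main theorem and reduces it to a search over pairs from two lists. Section 3 proves the counting bound, and Section 4 carries out the search. Section 5 gives examples, including two that explain the restrictions on the numbers of blocks and linking constraints.

## 2. Definitions and Reduction to a Pair Problem

We consider the program

$$\max\ \phi(x_1,x_2)=c_1^tx_1+c_2^tx_2+x_1^tCx_2\qquad\text{s.t. } x_1\in X_1,\ x_2\in X_2, \tag{2.1}$$

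where the columns of each region are partitioned into *blocks* and

$$X_i=\Big\{x_i\ge0\ \Big|\ \sum_{j\in g}x_{ij}=1\text{ for every block }g,\quad A_ix_i=b_i\Big\}. \tag{2.2}$$

The rows of $A_1$ and $A_2$ are the *linking constraints*. The data are rational, with total binary length $L$. Let $V$ be the product of the block sizes of $X_1$. This is the number of vertices of $X_1$ before its linking constraints are imposed. Throughout, $\log$ has base 2.

**Theorem 2.1.** For every integer $d\ge2$ there is a constant $a_d>0$ with the following property. Fix $\gamma\ge1$ and put

$$\varepsilon=\frac{a_d}{\gamma\log^3(2\gamma)}.$$

Suppose that $X_1$ has $n$ blocks, $X_2$ has at most $\gamma n$ blocks, every block has between 2 and $d$ columns, and there are at most $\varepsilon n$ linking constraints. Then a randomized algorithm finds an exact optimal solution of (2.1), or detects infeasibility, in time $V^{1-\varepsilon}L^{O(1)}$, with probability at least $1-2^{-L}$.

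A block may be any polytope given by at most $d$ vertices, since we can use the weights of a convex combination as variables. In particular, a bounded variable is a block with two columns. Linking inequalities are also allowed. Each needs one bounded slack variable, and the resulting factor of at most $2^{\varepsilon n}$ in $V$ is absorbed by decreasing $a_d$.

We may assume that both regions are nonempty and, after deleting redundant linking rows, that their equations have full row rank. Let $X$ be one of the regions, and let it have $k$ linking rows. The following description of its bases comes from generalized upper bounding [10].

**Definition 2.1.** Let $S$ be a set of at most $2k$ columns. Call a block *free* if it does not meet $S$. We call $S$ a *frame* if its columns, restricted to the linking rows and the rows of the nonfree blocks, form a square nonsingular matrix. If $k=0$, the empty set is a frame.

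Fix a frame $S$. Let $\xi_0$ be the vector supported on $S$ that satisfies the linking equations and the equations of the nonfree blocks. For a column $j$ of a free block, let $\xi_j$ be the vector supported on $S\cup\{j\}$ that has $j$th coordinate 1 and satisfies the homogeneous version of these equations. If $J$ consists of one column from each free block, then

$$x(S,J)=\xi_0+\sum_{j\in J}\xi_j \tag{2.3}$$

satisfies all the equations of $X$. It belongs to $X$ if and only if its coordinates in $S$ are nonnegative.

Given a cost vector $w$, let $J(S,w)$ select from each free block the column $j$ for which $(w^t\xi_j,\xi_j)$ is lexicographically largest.

**Lemma 2.2.**

(i) Every basic solution has the form $x(S,J)$.

(ii) For every $w$ there is a frame $S$ such that $x(S,J(S,w))$ belongs to $X$ and maximizes $w^tx$ over $X$.

*Proof.* (i) A basis contains at least one column from each block. Suppose that $r$ blocks contain two or more basic columns, and let $S$ consist of these columns. Then $2r\le|S|=r+k$, so $|S|\le2k$. The row of any other block has exactly one nonzero entry in the basis. Expanding the determinant along these rows shows that $S$ is a frame. The remaining basic columns form $J$.

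(ii) Put $w_\eta=w+(\eta,\eta^2,\dots)^t$. Some one basis is primal and dual feasible for $w_\eta$ along a sequence $\eta\downarrow0$. Its basic solution $x(S,J)$ is therefore optimal for $w$.

Let $j\in J$, and let $j'$ be another column of the same block. The vector $\xi_{j'}-\xi_j$ satisfies all the homogeneous equations, equals 1 at $j'$, and is otherwise supported on the basis. Hence $w_\eta^t(\xi_{j'}-\xi_j)$ is a reduced cost, and it is nonpositive for arbitrarily small $\eta$. Thus $(w^t\xi_{j'},\xi_{j'})$ is lexicographically smaller than $(w^t\xi_j,\xi_j)$, and $J=J(S,w)$. ∥

Once the frame is fixed, then, the candidate for a best response is determined by a bounded number of comparisons in each block. We next isolate this structure.

**Definition 2.2.** Let $\mathcal P$ and $\mathcal Q$ be nonempty lists. A *switch of order $\ell$* consists of $\ell$ comparisons of the form $a(p)>b(q)$, where $a$ and $b$ are tabulated functions on $\mathcal P$ and $\mathcal Q$. Its *state* at $(p,q)$ is the vector of the $\ell$ outcomes. Given $m\ge1$ switches with states $\omega_1,\dots,\omega_m$, a *switch function* is a function

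$$f(p,q)=\sum_{i=1}^m\big[u_i(p,\omega_i(p,q))+v_i(q,\omega_i(p,q))\big], \tag{2.4}$$

where the $u_i$ and $v_i$ are given by tables.

Switch functions are closed under linear combinations and include all functions $u(p)+v(q)$.

**Definition 2.3.** A *pair problem* is a problem

$$\max\{f_0(p,q)\mid f_1(p,q)\ge0,\dots,f_k(p,q)\ge0,\ \ p\in\mathcal P,\ q\in\mathcal Q\}, \tag{2.5}$$

where $f_0,\dots,f_k$ are switch functions with the same switches, and all tabulated numbers are integers of at most $B$ bits. We also require that $f_1,\dots,f_k$ be affine functions of a single vector $z(p,q)\in\{0,1\}^M$.

Below, $O^*$ hides factors polynomial in $B$, in the logarithm of the list length, and in the logarithm of the reciprocal of the permitted failure probability.

**Theorem 2.3.** There are an absolute constant $C_1$ and constants $\beta_\ell>0$ with the following property. Fix $\ell\ge1$ and $\gamma\ge1$, and put

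$$\delta=\frac{\beta_\ell}{\gamma\log^2(2\gamma)}.$$

A pair problem with $|\mathcal P|+|\mathcal Q|\le N=2^\nu$, with $m\le\gamma\nu$ switches of order $\ell$, and with $1\le k\le\min(M,\delta\nu)$ can be solved by a randomized algorithm in time

$$O^*\big((C_1M/k)^{2k}N^{2-\delta}\big).$$

This is proved in Section 4. We first deduce the main theorem from it.

*Proof of Theorem 2.1.* We may assume that $n$ is large. Fix frames $S_1$ of $X_1$ and $S_2$ of $X_2$. Divide the free blocks of $X_1$ into two parts, each admitting at most $d\sqrt V$ selections of columns. Let $\mathcal P$ and $\mathcal Q$ list these selections. For a pair $(p,q)$ put

$$x_1=x(S_1,p\cup q),\qquad w=c_2+C^tx_1,\qquad J=J(S_2,w),\qquad x_2=x(S_2,J).$$

By (2.3), each of $x_1$ and $w$ is a function of $p$ plus a function of $q$.

The column chosen in a free block of $X_2$ is determined by the pairwise comparisons of the numbers $w^t\xi_j$ in that block. Ties are broken in an order that does not depend on $w$. After denominators are cleared, each comparison, strict or weak, takes the form $a(p)>b(q)$. Thus each free block gives a switch of order $\ell=\binom d2$. We add dummy comparisons, or a dummy switch, if necessary. It follows that

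$$\phi(x_1,x_2)=c_1^tx_1+w^t\xi_0+\sum_{j\in J}w^t\xi_j$$

is a switch function. So are the coordinates of $x_1$ in $S_1$ and those of $x_2$ in $S_2$. By (2.3), these coordinates are also affine functions of the incidence vector $z(p,q)$ of $p\cup q\cup J$.

All these numbers have a common denominator of length $L^{O(1)}$. Maximizing $\phi$ subject to the nonnegativity of these coordinates is therefore a pair problem.

Each feasible pair gives a feasible solution of (2.1). Conversely, (2.1) has an optimal solution in which $x_1$ is a vertex [17, Theorem 2.1]. By Lemma 2.2, the optimal value is then attained in the pair problem of some $(S_1,S_2)$. We solve all these problems and keep the best solution.

Let $N=2^\nu$ be the least power of two with $N\ge2d\sqrt V$. Since $V\ge2^n$, we have $\nu\ge n/2$ and $m\le2\gamma\nu$. Let $\delta$ be the constant of Theorem 2.3 for $\ell$ and $2\gamma$. By padding, take $M=\lfloor2d\gamma n\rfloor$ and $k=\lceil2\varepsilon n\rceil$. If $a_d$ is small, then $k\le\min(M,\delta\nu)$ and $\varepsilon\le\delta/4$.

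There are at most $(eM/k)^k$ candidates for $S_1\cup S_2$, and

$$(eM/k)^k(C_1M/k)^{2k}\le2^{O(\varepsilon\log(d\gamma/\varepsilon))n}.$$

For a sufficiently small $a_d$, independent of $\gamma$, this is at most $2^{\delta n/4}\le V^{\delta/4}$. Since $N^{2-\delta}=O(V^{1-\delta/2})$, the total time is $V^{1-\delta/4}L^{O(1)}$. We divide the permitted failure probability $2^{-L}$ equally among the pair problems. ∥

## 3. Scale Patterns

Let $h_1,\dots,h_k$ be real affine functions. If they are all positive at a point $z$, the *scale pattern* of $z$ is

$$\big(\lfloor\log h_1(z)\rfloor,\dots,\lfloor\log h_k(z)\rfloor\big).$$

**Theorem 3.1.** There is an absolute constant $C_0$ such that, for $1\le k\le M$ and any affine functions $h_1,\dots,h_k$ on $R^M$, the points of $\{0,1\}^M$ have at most

$$\Big(C_0\,\frac Mk\,\log\frac{2M}k\Big)^k$$

distinct scale patterns.

For $k=1$ this is the bound $O(M\log M)$ of Goemans, reported by Radzik [19]. Applying that bound to each function separately gives $(O(M\log M))^k$, which exceeds $2^M$ when $k$ is a fixed fraction of $M$ and $M$ is large. The same division of a polyhedron by the sizes of its slacks is used in [8] and [14] to count vertices of integer hulls.

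Theorem 3.1 is sharp up to a factor $(O(\log(2M/k)))^k$. Indeed, if the variables form $k$ groups of equal size and $h_j(z)=\sum_i2^iz_{ji}$, there are $(M/k)^k$ patterns.

The proof uses Gaussian measures on the integer lattice. For a positive definite quadratic form $Q$ on $R^D$, let

$$\rho(Q)=\sum_{v\in\mathbb Z^D}e^{-Q(v)}\ge1.$$

Write $\Pr_Q$ and $E_Q$ for probability and expectation when $v\in\mathbb Z^D$ has mass $e^{-Q(v)}/\rho(Q)$.

Call a function a *cosine mixture* if it has the form $\int\cos(a^tv)\,d\mu(a)$ for a probability measure $\mu$. Products of cosine mixtures are cosine mixtures. If $h$ is linear and $t\ge0$, then $e^{-th(v)^2}$ is a cosine mixture. So is $\Lambda(h(v))$, where

$$\Lambda(y)=\max(0,1-|y|)=\int_{-\infty}^\infty\cos(2\pi\theta y)\Big(\frac{\sin\pi\theta}{\pi\theta}\Big)^2d\theta. \tag{3.1}$$

The next two lemmas are known. The first is due to Regev and Stephens-Davidowitz [22], and its proof is a duplication argument in the manner of Ginibre [13]. The second goes back to Banaszczyk [5]. We include the short proofs.

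**Lemma 3.2.** If $F$ and $G$ are cosine mixtures, then $E_Q[FG]\ge E_Q[F]\,E_Q[G]$.

*Proof.* It suffices to take $F(v)=\cos a^tv$ and $G(v)=\cos b^tv$. Put $g(u)=\sin(a^tu/2)\sin(b^tu/2)$. Then

$$(F(v)-F(v'))(G(v)-G(v'))=4g(v+v')g(v-v').$$

The map $(v,v')\mapsto(v+v',v-v')$ is a bijection onto the pairs of lattice vectors that are congruent modulo 2. Also $Q(v)+Q(v')=\frac12Q(v+v')+\frac12Q(v-v')$. Averaging over independent $v$ and $v'$, we find that the covariance of $F$ and $G$ equals

$$\frac2{\rho(Q)^2}\sum_{c\in\{0,1\}^D}\Big(\sum_{u\equiv c\ (\mathrm{mod}\ 2)}g(u)e^{-Q(u)/2}\Big)^2\ge0.\qquad\|$$

**Lemma 3.3.** If $h$ is linear, $t>0$ and $Q\ge th^2$ on $R^D$, then $E_Q[h^2]\le1/(2t)$.

*Proof.* Given a real number $\lambda$, choose $w\in R^D$ so that

$$Q(v-w)=Q(v)-\lambda h(v)+Q(w)\qquad\text{for all }v\in R^D.$$

Taking $v=w$ gives $2Q(w)=\lambda h(w)\le|\lambda|\sqrt{Q(w)/t}$, so $Q(w)\le\lambda^2/(4t)$. The Fourier transform of a Gaussian is positive, so Poisson summation gives $\sum_{v\in\mathbb Z^D} e^{-Q(v-w)}\le\rho(Q)$. Hence $E_Q[e^{\lambda h}]\le e^{\lambda^2/(4t)}$. Since $E_Q[h]=0$, the claim follows by comparing second-order terms at $\lambda=0$. ∥

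We will attach disjoint sets of lattice points to different patterns. We then exhibit a small family of Gaussian measures such that each set has large probability under one of them.

*Proof of Theorem 3.1.* Append a coordinate equal to 1 and put $D=M+1$. The $h_j$ are now linear, and all the points under consideration satisfy $\|z\|_2^2\le D$. Choose one point for each pattern. At the cost of a factor $3^k$, we may assume that all the patterns are congruent modulo 3 in every coordinate.

For a chosen point $z$, define the symmetric set

$$W_z=\{v\in\mathbb Z^D\mid |h_j(v)|<h_j(z)/2,\ j=1,\dots,k\}.$$

If $z$ has pattern $(e_1,\dots,e_k)$, then $2^{e_j-1}<h_j<2^{e_j+2}$ on $z+W_z$. Two chosen patterns differ by at least 3 in some coordinate. The sets $z+W_z$ are therefore pairwise disjoint.

*The code of a point.* Put $Q_0(v)=(k/D)\|v\|_2^2$. Comparison with an integral gives

$$\ln\rho(Q_0)\le H:=D\ln\big(1+\sqrt{\pi D/k}\big).$$

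Fix $z$ and put $t_j=8/h_j(z)^2$. Given $Q_{j-1}$, consider

$$\psi_j(t)=\ln\rho(Q_{j-1})-\ln\rho(Q_{j-1}+th_j^2),\qquad t\ge0.$$

This function is continuous and nondecreasing, and $\psi_j(0)=0$. Define

$$a_j=\lfloor\psi_j(t_j)\rfloor,\qquad s_j=\min\{t\ge0\mid\psi_j(t)=a_j\},\qquad Q_j=Q_{j-1}+s_jh_j^2.$$

Note that $s_j\le t_j$. Call $(a_1,\dots,a_k)$ the *code* of $z$. By induction, the forms $Q_1,\dots,Q_k$ depend on $z$ only through its code. The $a_j$ are nonnegative integers, and

$$\sum_ja_j=\ln\rho(Q_0)-\ln\rho(Q_k)\le H.$$

Thus there are at most $\binom{\lfloor H\rfloor+k}{k}\le(e(1+H/k))^k$ codes.

*The probability of $z+W_z$.* Put $F_j(v)=\Lambda(2h_j(v)/h_j(z))$ and $Q_j'=Q_{j-1}+t_jh_j^2$. Lemma 3.3 gives $E_{Q_j'}|h_j|\le h_j(z)/4$, whence $E_{Q_j'}[F_j]\ge1/2$. Since $Q_j\le Q_j'$ and $F_j\ge0$,

$$E_{Q_j}[F_j]\ge\frac{\rho(Q_j')}{\rho(Q_j)}E_{Q_j'}[F_j]\ge\frac12e^{a_j-\psi_j(t_j)}\ge\frac1{2e}.$$

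The function $G=e^{-(Q_k-Q_j)}$ is a cosine mixture. By Lemma 3.2,

$$E_{Q_k}[F_j]=\frac{E_{Q_j}[F_jG]}{E_{Q_j}[G]}\ge\frac1{2e}.$$

Applying Lemma 3.2 repeatedly to the $F_j$, we obtain

$$\Pr\nolimits_{Q_k}(W_z)\ge E_{Q_k}\Big[\prod_jF_j\Big]\ge(2e)^{-k}.$$

Now $e^{-Q_k(z+v)}+e^{-Q_k(z-v)}\ge2e^{-Q_k(z)}e^{-Q_k(v)}$ for every $v$, and

$$Q_k(z)\le Q_0(z)+\sum_jt_jh_j(z)^2\le9k.$$

Since $W_z$ is symmetric, it follows that

$$\Pr\nolimits_{Q_k}(z+W_z)\ge e^{-9k}(2e)^{-k}=(2e^{10})^{-k}.$$

Points with the same code have the same measure $\Pr_{Q_k}$, and their sets are disjoint. Hence at most $(2e^{10})^k$ chosen points share a code. The total number of patterns is at most $(6e^{11}(1+H/k))^k$, which has the required form. ∥

## 4. Searching for an Optimal Pair

We first solve an approximate problem and then use Theorem 3.1 to obtain exact answers.

**Definition 4.1.** In the *gap problem* for functions $f_1,\dots,f_k$ on $\mathcal P\times\mathcal Q$, the answer must be YES if some pair has $\max_j|f_j(p,q)|\le1/2$. It must be NO if every pair has $\max_j|f_j(p,q)|\ge1$. Otherwise either answer is allowed.

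In gap problems, tabulated numbers are dyadic rationals with at most $B$ binary digits. The parameters $\gamma$, $\ell$ and $K$ below are fixed. We assume that $\nu$ is large, since bounded lists can be searched directly.

We begin with a simpler class of functions. Suppose that every element of either list carries $m$ *labels* $\lambda_1,\dots,\lambda_m$ from a set of size $K\ge2$. A *label function* is a function

$$f(p,q)=\sum_{i=1}^m\big[u_i(p,\lambda_i(q))+v_i(q,\lambda_i(p))\big], \tag{4.1}$$

where the $u_i$ and $v_i$ are given by tables.

As in [2] and [4], we sum a polynomial over groups of pairs by matrix multiplication. We use Coppersmith's theorem [9], in the form of [2, Lemma 2.1]: over any field, an $R\times R^{0.172}$ matrix and an $R^{0.172}\times R$ matrix can be multiplied in $O(R^2\log^2R)$ operations. By computing modulo small primes, integer matrices of this shape with $b$-bit entries can be multiplied in time $R^2(b+\log R)^{O(1)}$. To construct the polynomial, we sample Fourier frequencies as in [21] and apply randomized rounding [20] to the phases.

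**Lemma 4.1.** Let $\gamma\ge1$ and

$$\alpha=\frac{10^{-9}}{\gamma\log^2(2K\gamma)}.$$

Suppose that each list has at most $N=2^\nu$ elements, $m\le\gamma\nu$ and $k\le\alpha\nu$. Then the gap problem for $k$ label functions with common labels can be solved by a randomized algorithm in time $O^*(N^{2-\alpha})$.

*Proof.* Put

$$\mu=\log(2K\gamma)\ge2,\qquad r=\Big\lfloor\frac{\nu}{100\mu}\Big\rfloor,\qquad\tau=\frac r{40},\qquad\sigma=\lceil\alpha\nu\rceil,\qquad s=2^\sigma.$$

For large $\nu$ we have $r\ge10\sigma$, $\tau^2/m\ge10\sigma$ and $s\ge512$.

Duplicate elements until both lists have length $N$, and divide each list into groups of size $s$. A *cell* is a product of two groups, one from each list. Its *weight* is

$$\sum_{(p,q)\text{ in the cell}}\ \prod_{j=1}^k\Lambda(f_j(p,q)).$$

When the answer must be YES, some cell has weight at least $2^{-k}\ge1/s$. When it must be NO, all weights are zero. It suffices to estimate every weight with error less than $1/(2s)$.

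*Frequencies.* The density in (3.1) is Lipschitz and is $O(\theta^{-2})$ at infinity. It can therefore be approximated within $s^{-5}/2$ in $L^1$ by a symmetric histogram with $s^{O(1)}$ dyadic bins and dyadic masses. Replace each bin by a sufficiently fine symmetric dyadic grid. We get a symmetric distribution on numbers of $O(B+\nu)$ bits such that

$$|E\cos(2\pi\theta y)-\Lambda(y)|\le s^{-5}\qquad\text{for }|y|\le2m2^B.$$

A histogram with $O(s^{15})$ bins suffices, so the cost of constructing and sampling it is negligible.

Let $\theta\in R^k$ have independent coordinates with this distribution, and write $f=(f_1,\dots,f_k)$. By symmetry and independence, $E\cos(2\pi\theta^tf)$ differs from $\prod_j\Lambda(f_j)$ by at most $ks^{-5}$.

Draw $s^7$ independent vectors $\theta$. For a fixed cell, consider the average over these vectors of

$$\sum_{(p,q)\text{ in the cell}}\cos(2\pi\theta^tf(p,q)). \tag{4.2}$$

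Its expectation differs from the weight by at most $ks^{-3}\le1/(8s)$. Its variance is at most $s^{-3}$. By Chebyshev's inequality, it is within $1/(8s)$ of its expectation except with probability at most $64/s$.

*Rounding.* For each sampled $\theta$, the function $\theta^tf$ is a label function. Replace every entry of its tables independently as follows. If the entry has fractional part $y$, replace it by $y$ with probability $1-y$, and by $y-1$ with probability $y$. The new entry has mean zero and differs from the old one by an integer.

Let $Y_\theta$ be the resulting label function. Then $\cos(2\pi Y_\theta)=\cos(2\pi\theta^tf)$. For a fixed pair, $Y_\theta(p,q)$ is a sum of $2m$ independent variables of mean zero, each confined to an interval of length 1. Hoeffding's inequality gives

$$\Pr(|Y_\theta(p,q)|>\tau)\le2e^{-\tau^2/m}\le2s^{-10}.$$

Thus, except with probability at most $2/s$, all $s^9$ values belonging to our cell lie in $[-\tau,\tau]$.

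*The polynomial.* On $[-\tau,\tau]$, the Taylor polynomial of degree $r$ for $\cos2\pi y$ has error at most

$$\Big(\frac{2\pi e\tau}{r+1}\Big)^{r+1}\le2^{-r-1}.$$

Rounding its coefficients to $O(r\log r)$ binary places gives a polynomial $T$ with error at most $2^{-r}$. Replace each cosine in (4.2) by $T(Y_\theta(p,q))$. Outside the exceptional event, this changes the average by at most $s^22^{-r}\le1/(8s)$. The resulting estimate is therefore within $3/(8s)$ of the weight, with probability at least $1-66/s>3/4$.

*Evaluation.* Encoding the labels by indicator vectors, we can write $Y_\theta(p,q)=x_\theta(p)^ty_\theta(q)$ in dimension $2Km\le2^\mu\nu$. Expanding $T(Y_\theta)$ into monomials expresses it as a sum of products of a function of $p$ and a function of $q$. The number of products is at most

$$\binom{2Km+r}{r}\le\big(e(1+100\mu2^\mu)\big)^{\nu/(100\mu)}\le N^{0.06}.$$

Sum each factor over its group. The estimates for all the cells are then the entries of one matrix product, with outer dimensions $N/s$ and inner dimension at most

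$$s^7N^{0.06}\le(N/s)^{0.172}.$$

The entries are dyadic numbers of polynomial length. Forming the matrices takes time $O^*(N^{1.1})$, and multiplying them takes time $O^*(N^2/s^2)$.

Finally, repeat the computation independently and take the median for each cell. The failure probability for a cell decreases exponentially with the number of repetitions, so a union bound over the cells completes the proof. ∥

We pass from labels to switches by the range-tree recursion that Chan [7] used for dominance searching.

**Lemma 4.2.** The constants $\beta_\ell$ can be chosen so that the following holds, with $\delta$ as in Theorem 2.3. If $|\mathcal P|+|\mathcal Q|\le N=2^\nu$ and there are $m\le\gamma\nu$ switches of order $\ell$, then the gap problem for at most $2\delta\nu$ switch functions can be solved by a randomized algorithm in time $O^*(N^{2-\delta})$.

*Proof.* Let $K$ be the least power of two with $K\ge A\gamma^3$, where $A$ depends only on $\ell$. Let

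$$\alpha=\frac{10^{-9}}{2\gamma\log^2(4\gamma K^\ell)}$$

be the constant of Lemma 4.1 for the parameters $2\gamma$ and $K^\ell$. Since $\gamma\le K^{1/3}$, a sufficiently large $A$ ensures that

$$2\ell\gamma/K\le\alpha/4,\qquad2\ell\gamma/\sqrt K\le1/8. \tag{4.3}$$

We can choose $\beta_\ell$ so that $\delta\le\alpha/5$ for every $\gamma\ge1$.

Duplicate elements until the two lists have $N$ elements in all. Number the comparisons $1,\dots,\ell m$, and put $\Delta=\lfloor\nu/(2\log K)\rfloor$. A node $(U,j,g)$ of the recursion consists of a set $U$ of $N/K^g$ elements, a comparison number $j$ and a depth $g$. The root contains all elements and has $j=1$, $g=0$.

A node with $g=\Delta$ is a *small leaf*. Any other node with $j=\ell m+1$ is a *labelled leaf*.

At a node that is not a leaf, sort $U$ by the keys of comparison $j$, putting elements of $\mathcal P$ first in case of ties. Then $a(p)>b(q)$ exactly when $p$ follows $q$. Divide the sorted set into $K$ equal consecutive parts $U_1,\dots,U_K$, and create the following children:

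(a) $(U,j+1,g)$, in which each element records the number of its part for comparison $j$;

(b) $(U_i,j,g+1)$, for $i=1,\dots,K$.

A pair whose members lie in different parts goes to child (a), where the recorded numbers determine comparison $j$. Any other pair goes to the appropriate child (b). Thus every pair reaches exactly one leaf.

We search the small leaves directly. At a labelled leaf, let $\lambda_i$ be the tuple of the $\ell$ numbers recorded for switch $i$. A pair from $U$ reaches this leaf exactly when its members have different recorded numbers for every comparison. On these pairs, each switch function agrees with a label function with $K^\ell$ possible labels.

Add one further label function, which counts the switches for which some recorded numbers of $p$ and $q$ coincide. It is zero on the pairs that reach the leaf and at least 1 on all others. The leaf has at least $\sqrt N$ elements, and $2\delta\nu+1\le\alpha\nu/2$, so Lemma 4.1 applies. We answer YES if any leaf does. This solves the gap problem.

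There are at most $\binom{\ell m+g-1}{g}K^g$ leaves of depth $g$. We use $(1-x)^{-1}\le2^{2x}$ for $0\le x\le1/2$. Up to polynomial factors, the labelled leaves cost

$$N^{2-\alpha/2}\sum_{g\ge0}\binom{\ell m+g-1}{g}K^{-g}=N^{2-\alpha/2}(1-1/K)^{-\ell m}\le N^{2-\alpha/4},$$

by (4.3). The small leaves cost

$$N^2\binom{\ell m+\Delta-1}{\Delta}K^{-\Delta}\le N^2K^{-\Delta/2}(1-K^{-1/2})^{-\ell m}\le\sqrt K\,N^{2-1/8}.$$

The sorting at an internal node can be charged to the labelled leaf reached from it by steps of type (a). Each such leaf is charged at most $\ell m$ times. ∥

We now decide whether (2.5) has a feasible pair of value at least a given integer $t$. Put

$$h_j=f_j+1\quad(j=1,\dots,k),\qquad h_{k+1}=f_0-t+1.$$

These functions take integer values, so the question is whether some pair makes all of them positive. For $t$ in the relevant range, their absolute values are less than $2^{B'}$, where $B'=O(B+\log m)$.

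The proof of Theorem 3.1 gives no fast way to list the scale patterns. The following algorithm discovers the necessary ones coordinate by coordinate.

**Algorithm (Scale Search)**

*Step 0.* Let $E_0$ consist of the empty sequence. Set $j=1$.

*Step 1.* For each $(e_1,\dots,e_{j-1})\in E_{j-1}$ and each $e_j\in\{0,\dots,B'\}$, solve the gap problem for the functions

$$2^{-e_i}h_i-\tfrac32,\qquad i=1,\dots,j.$$

Let $E_j$ be the set of sequences $(e_1,\dots,e_j)$ that receive the answer YES.

*Step 2.* If $j\le k$, increase $j$ by 1 and return to Step 1. Otherwise, report that a suitable pair exists if and only if $E_{k+1}$ is nonempty.

*Proof of Theorem 2.3.* Suppose first that all the gap problems are answered correctly.

If a pair makes all the $h_i$ positive, put $e_i=\lfloor\log h_i(p,q)\rfloor$. Then $|2^{-e_i}h_i(p,q)-3/2|\le1/2$ for every $i$. Every prefix of this sequence survives, so $E_{k+1}$ is nonempty.

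Conversely, if $(e_1,\dots,e_j)\in E_j$, then some pair satisfies

$$\tfrac12\,2^{e_i}<h_i(p,q)<\tfrac52\,2^{e_i},\qquad i=1,\dots,j. \tag{4.4}$$

For $j=k+1$, this proves that the algorithm is correct.

For $j\le k$, (4.4) shows that each member of $E_j$ differs by at most 1 in each coordinate from the scale pattern of some $z(p,q)\in\{0,1\}^M$. By Theorem 3.1,

$$|E_j|\le\Big(3C_0\frac Mj\log\frac{2M}j\Big)^j\le(C_1M/j)^{2j}\le(C_1M/k)^{2k}$$

for a suitable absolute constant $C_1\ge e$. Hence the algorithm solves at most $(k+1)(B'+1)(C_1M/k)^{2k}$ gap problems. Each has at most $k+1\le2\delta\nu$ functions, so Lemma 4.2 applies.

Binary search on $t$ gives the optimal value or proves infeasibility. An optimal pair is then found with $O(\nu)$ further runs, by repeatedly halving the lists.

Finally, divide the permitted failure probability by the resulting bound on the total number of gap problems. That bound holds up to the first error, so a union bound applies. If the bound is ever exceeded, we stop. ∥

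This also completes the proof of Theorem 2.1.

## 5. Examples

Without linking constraints, Theorem 2.1 covers bipartite 0–1 quadratic programming [18] with $n$ variables on one side and $O(n)$ on the other. In particular, for an $n\times n$ rational matrix $C$, both the cut norm and $\max\{x^tCy\mid x,y\in\{-1,1\}^n\}$ can be computed exactly in randomized time $2^{(1-\varepsilon)n}L^{O(1)}$.

Linking constraints arise in linear max-min problems [11]. For instance, if $G$ and $H$ have $m$ rows, linear programming duality gives

$$\max_{x\in[0,1]^n}\ \min_{u\in R^k}\|Gx+Hu-b\|_1=\max\{y^t(Gx-b)\mid x\in[0,1]^n,\ y\in[-1,1]^m,\ H^ty=0\}.$$

The theorem applies when $m=O(n)$ and the second player has at most $\varepsilon n$ variables.

Theorem 2.3 also applies to threshold circuits. Impagliazzo, Paturi and Schneider [15] obtained an exponential saving for circuits of depth two with linearly many wires, and asked for an extension to linearly many gates. For depth two, the algorithm of [2] allows many more gates, but its stated running time is $2^{n-n^{\eta}}$ for a small $\eta>0$. Circuits of bounded depth with slightly more than linearly many wires are treated in [6].

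**Corollary 5.1.** For every $\gamma\ge1$ there is an $\varepsilon>0$ with the following property. Consider circuits of linear threshold gates with $n$ inputs, at most $\gamma n$ gates that read only inputs, and at most $\varepsilon n$ further gates. The depth and the integer weights are arbitrary. Satisfiability can be decided by a randomized algorithm in time $2^{(1-\varepsilon)n}L^{O(1)}$, where $L$ is the length of the description of the circuit.

*Proof.* Count the output gate among the further gates, and enumerate the assignments to these gates in which the output is 1. Let $\mathcal P$ and $\mathcal Q$ list the assignments to the two halves of the input. Each gate of the first kind is a switch of order 1.

The assertion that a further gate takes its assigned value is a linear inequality in the vector $z$ of inputs and values of gates of the first kind. By induction along the circuit, these inequalities all hold exactly when all the assigned values are correct. Apply Theorem 2.3. The enumeration and the factor $(C_1M/k)^{2k}$ together cost $2^{O(\varepsilon\log(\gamma/\varepsilon))n}$, which is absorbed when $\varepsilon$ is small. ∥

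Our last two examples concern the hypotheses of Theorem 2.1. The randomized strong exponential time hypothesis asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT has no randomized algorithm running in time $O(2^{(1-\varepsilon)n})$.

**Proposition 5.2.**

(i) Under this hypothesis, the saving $\varepsilon$ in Theorem 2.1 must tend to zero as $\gamma\to\infty$, even for $d=2$ and without linking constraints.

(ii) Suppose that for $d=2$ and every $\gamma$, a running time $2^{(1-\varepsilon(\gamma))n}L^{O(1)}$ with $\varepsilon(\gamma)>0$ were possible with $\gamma n$ linking constraints. Then for every $c$, satisfiability of arbitrary Boolean circuits with $cn$ gates of fan-in two could be decided in randomized time $2^{(1-\Omega_c(1))n}$.

*Proof.* (i) By the sparsification lemma [16], for every $\eta>0$ a $q$-CNF formula can be written, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ such formulas, each with $O_{q,\eta}(n)$ clauses.

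Take one of these formulas. For each clause and each satisfying assignment $a$ of its variables, introduce a variable $y\in[0,1]$ and the objective term $y(1-\mathrm{dist}(x,a))$. Here $\mathrm{dist}(x,a)$ is the Hamming distance on the variables of the clause, written as an affine function of $x$. For binary $x$, the maximum over the $y$ variables is the number of satisfied clauses. Thus satisfiability is decided by a bilinear program over two cubes with $\gamma=O_{q,\eta}(1)$. A saving $\varepsilon$ independent of $\gamma$, used with $\eta=\varepsilon/2$, would contradict the hypothesis.

(ii) We may assume that the circuit consists of $g=O(n)$ NAND gates. For a gate with inputs $a,b$ and value $u$, impose

$$u\ge1-a,\qquad u\ge1-b,\qquad u\le2-a-b,\qquad u\le1.$$

Write the whole system as $Gu\ge h+Hx$. For binary $x$, its unique solution is the evaluation of the circuit. By duality, the output equals

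$$\max\{y^t(h+Hx)\mid G^ty=e_{\mathrm{out}},\ y\ge0\},$$

where $e_{\mathrm{out}}$ is the unit vector of the output gate. The maximum is attained at a vertex of a region that does not depend on $x$. By Cramer's rule we may therefore add bounds $y_i\le U$, with $U$ of polynomial length. Maximizing also over $x\in[0,1]^n$ gives a program (2.1) whose second region has $4g$ blocks and $g$ linking constraints. Its value is 1 exactly when the circuit is satisfiable. ∥

We know of no algorithm with the performance described in (ii). Thus a small linear number of linking constraints permits an exponential saving, while the same conclusion for every linear number would require a new algorithm for general circuit satisfiability. We leave open whether the algorithm can be made deterministic, and whether the blocks may grow when the total number of inequalities describing them remains $O(n)$.
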